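# How Much Can Tempering Save? Tight Bounds for Encoding Trees in Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic space represents trees faithfully, but only by placing nodes extremely close to its boundary. Nock, Amid, Nielsen, Soen and Warmuth proposed to replace the hyperbolic distance $d$ by $\log_t\exp d$. The resulting *t-self* encodes far larger distances at a given precision and keeps a finite hyperbolic constant. We determine how far this idea can go for embedding $n$-node trees.

For every fixed $t\ne1$, the t-self of the Poincaré disk has worst-case distortion $\Theta(\sqrt n)$, like the Euclidean plane. No other transform removes the need for high precision: if any nondecreasing function of $d$ is allowed, even one tailored to the tree, distortion $D$ costs $\Theta(n\log n/D^2)$ digits for $2\le D\le n^{1/6}$. At constant distortion, transforms save only a constant factor in all dimensions up to $c\log n$. In dimension $C\log n$, however, tempering lowers the precision from $\Theta(n)$ to $O(\log n)$ digits, and it does so exactly when $t<1/2$. The lower bounds share one tool, a sharp local-to-global theorem for paths that outrun a horocycle.

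## 1 Introduction

The main reason to use hyperbolic geometry in ML is that every tree embeds in the Poincaré disk with distortion arbitrarily close to 1 [16]. The main obstacle is numerical. A point of norm $1-10^{-k}$ lies at distance only $O(k)$ from the origin [12], and the standard embedding of an $n$-node tree can need $k$ of order $n\log n$ [15].

Nock et al. [14] address this obstacle by changing how distances are read. Their t-self of the disk has the same points, compared through

$$d^{(t)}=\mathrm{lift}_t\circ d,\qquad \mathrm{lift}_t(r)=\log_t\exp r=\frac{e^{(1-t)r}-1}{1-t},\qquad \mathrm{lift}_1(r)=r .$$

They show that $t<1$ makes the encodable range exponential in $k$, while triangles stay thin [14, Section 4]. Thin triangles, however, survive *every* increasing transform of $d$. This leaves open whether the t-self still holds trees, and whether a better transform would hold them more cheaply. We answer both questions.

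**Our first contribution** is a geometric tool. If a path spreads out faster than a horocycle over one window of scales, then the distance between its endpoints is linear in its number of steps. The threshold is exact and does not depend on the dimension (Theorem 1).

**Our second contribution** concerns the t-self of the disk. For every fixed $t\neq1$, its worst-case distortion on trees is $\Theta(\sqrt n)$, even with unlimited precision (Theorem 3).

**Our third contribution** bounds every improvement of the same kind. Over all nondecreasing transforms of the distance, the optimal precision in the disk at distortion $D$ is $\Theta(n\log n/D^2)$. At constant distortion, the untransformed distance is optimal up to a constant factor in all dimensions up to $c\log n$ (Theorems 4 and 5).

**Our last contribution** shows where tempering does succeed. In dimension $C\log n$ it gives an exponential saving, with a sharp threshold at $t=1/2$ (Theorem 7). Table 1 summarizes the results on precision.

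| Transform allowed | $2\le m\le c\log n$ | $m\ge C\log n$ |
|---|---|---|
| none ($t=1$) | $\Theta(n\log n/m)$ | $\Theta(n)$ |
| best $t\ge 1/2$ | $\Theta(n\log n/m)$ | $\Theta(n)$ |
| best $t$, or best nondecreasing transform | $\Theta(n\log n/m)$ | $O(\log n)$, using $t=0$ |

*Table 1: Worst-case number of digits for $n$-node trees in dimension $m$, at a fixed distortion $D\ge2$. Constants may depend on $D$, and the transform may depend on the tree.*

Proofs are collected in the Appendix.

## 2 Related work

Sala, De Sa, Gu and Ré [15] analyzed the precision of Sarkar's construction [16] and extended it to higher dimensions. They also proved that distortion $1+\varepsilon$ in the disk can require $\Omega(\varepsilon^{-1}\ell\log\Delta)$ bits for trees of diameter $\ell$ and degree $\Delta$. This is the closest earlier lower bound. It concerns $d$ itself, for which one long edge immediately forces long paths to have distant endpoints. Under an unknown transform that inference is unavailable, and Theorem 7 shows that it can be false. Other work studies or changes the number format and leaves the distance alone [12, 18, 19]. Transformed distances in ML include the t-self [14] and the squared Lorentzian distance $2\cosh d-2$ [10].

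Allowing all nondecreasing transforms leads to the ordinal embeddings with relaxation of Alon et al. [1]. Our Theorem 4 uses only this ordinal information. Stars and subdivided stars are standard packing obstructions for Euclidean targets [1, 3].

Theorem 1 belongs to the family of local-to-global principles that goes back to Gromov [7]. Its use of the Euclidean triangle inequality in the ball is close to the strong hyperbolicity of Nica and Špakula [13]. Dragomir and Nicas [6] proved a related dichotomy: an unbounded, approximately nondecreasing metric transform that makes the half-line hyperbolic is either nearly linear or logarithm-like. We need a finite statement that tolerates distortion and arbitrarily long steps, and that has the exact threshold.

On the constructive side, Burger, Iozzi and Monod [5] embed trees in infinite-dimensional hyperbolic space with $\cosh d$ exponential in the tree distance, so the radius is linear in the diameter of the tree. Our high-dimensional embedding instead combines classical Euclidean tools [2, 8, 11, 17] with the flatness of horospheres.

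## 3 Chords and an escape theorem

Let $\mathbb B^m$, $m\ge2$, be the Poincaré ball of curvature $-1$, with distance $d$. Trees have unit edge lengths and path metric $d_T$. Logarithms are natural unless a base is shown.

**Definition.** A *gauge* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. A map $f$ from the nodes of $T$ to $\mathbb B^m$ has *distortion at most $D$ under $\varphi$* if, for some $\lambda>0$ and all nodes $u,v$,

$$\lambda\, d_T(u,v)\le\varphi\big(d(f(u),f(v))\big)\le D\lambda\, d_T(u,v).\tag{1}$$

Its *precision* is $k(f)=\max_u\log_{10}\frac1{1-\|f(u)\|}$.

Embedding in the t-self means taking $\varphi=\mathrm{lift}_t$. The precision is the encoding measure of [12, 14, 15]. A point at distance $r$ from the origin has $1-\|x\|=2/(e^r+1)$. Hence, with $R=\max_u d(0,f(u))$,

$$\tfrac12\operatorname{diam}f(T)-\log2\;\le\; k(f)\log 10\;\le\; R.\tag{2}$$

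We work with the *chord* $S(x,y)=\sinh(d(x,y)/2)$. Put $w(x)=\sqrt{1-\|x\|^2}=1/\cosh(d(0,x)/2)$. The distance formula in the ball reads

$$\|x-y\|=S(x,y)\,w(x)\,w(y).\tag{3}$$

In the half-space model, points $P=(z,y)$ and $P'=(z',y')$ of heights $y,y'>0$ satisfy

$$2S(P,P')=\|P-P'\|/\sqrt{yy'}.\tag{4}$$

Thus the points $x_i=(2Ai,1)$ of a horocycle have $S(x_i,x_j)=A|j-i|$, and their distances grow only logarithmically. Beating this rate by any factor, over a single window, forces linear growth.

**Theorem 1 (escape).** *Let $A>0$ and $Q>1$, and let $K\ge1$ and $\ell\ge2K$ be integers. Suppose that $x_0,\dots,x_\ell\in\mathbb B^m$ satisfy*

$$S(x_i,x_{i+1})\le A\ \text{ for all } i,\qquad S(x_i,x_j)\ge QA(j-i)\ \text{ whenever } K\le j-i\le2K .$$

*Then $\cosh\big(d(x_0,x_\ell)/2\big)\ge\max\{1,A\}\,Q^{\lfloor \ell/(2K)\rfloor}$.*

(Proof in Appendix, Section II.1.) The horocycle shows that linear growth fails at $Q=1$. Writing $A=\sinh(a/2)$ and using $e^{a/2}\le3\max\{1,A\}$, we also get

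$$d(x_0,x_\ell)\ge a+2\lfloor \ell/(2K)\rfloor\log Q-2\log3.\tag{5}$$

The branching of a tree enters through a routine volume estimate.

**Lemma 2.** *If $N\ge2$ points of $\mathbb B^m$ have all pairwise chords in $[\alpha,\beta]$, with $\alpha>0$, then*

$$N\le(3\beta/\alpha)^m\qquad\text{and}\qquad N\le\frac{3\,(6\beta/\alpha)^{m-1}}{\min\{1,\alpha\}} .$$

(Proof in Appendix, Section II.2.)

## 4 Trees in the t-self of the Poincaré disk

The *broom* on $n$ nodes has a centre, $\lfloor (n-1)/2\rfloor$ leaves adjacent to the centre, and a path (the *handle*) that starts at the centre and contains the remaining nodes.

**Theorem 3.** *Fix $t\ne1$ and $m\ge2$. Every embedding of the $n$-node broom in the t-self of $\mathbb B^m$ has distortion at least $c_{t,m}\,n^{1/m}$, where $c_{t,m}>0$. In the t-self of the disk, the worst-case distortion of $n$-node trees is $\Theta_t(\sqrt n)$.*

(Proof in Appendix, Section II.3.) The exponent comes from two competing costs. For $1/2<t<1$, the t-self reads large distances as $S^p$ with $p=2(1-t)$. At large scale, the leaves then force distortion $n^{p/(m-1)}$, and the handle forces $n^{1-p}$ up to logarithms. The larger exponent is always at least $1/m$, which is also the exponent forced at small, Euclidean scale.

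The obstruction also applies to binary trees, such as decision trees. Replacing the star by a balanced binary tree changes the distances among the centre, the leaves and the handle by a factor $O(\log n)$. The lower bound in the disk becomes $\Omega_t(\sqrt n/\log n)$.

## 5 Encoding under an arbitrary gauge

One could try to avoid Theorem 3 by tuning $t$ to the tree, or by leaving the family $\mathrm{lift}_t$. The next bound covers both options.

**Theorem 4.** *Suppose that $T$ contains a path with $\ell$ edges, and $N\ge2$ nodes whose pairwise distances lie in $(D,W]$. Let $K=\lfloor DW\rfloor+1$. If $f:T\to\mathbb B^m$ has distortion at most $D$ under some gauge, then*

$$\operatorname{diam}f(T)\ge2\Big\lfloor\frac{\ell}{2K}\Big\rfloor\Big(\frac{\log N}{m}-\log(6K)\Big).$$

(Proof in Appendix, Section II.4.) To state its tightness, let $k^*(n,m,D)$ be the maximum, over $n$-node trees, of the infimum of $k(f)$ over all gauges and all embeddings in $\mathbb B^m$ of distortion at most $D$.

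**Theorem 5.** *The following hold for all sufficiently large $n$.*

1. *Uniformly for $2\le D\le n^{1/6}$,*
$$k^*(n,2,D)=\Theta\big(n\log n/D^2\big).$$
2. *For each fixed $D\ge2$ there is $c_D>0$ such that $k^*(n,m,D)=\Theta_D(n\log n/m)$ for $2\le m\le c_D\log n$. The identity gauge attains this order.*

(Proof in Appendix, Section II.5.) For large $D$, our optimal construction in the disk uses a gauge of the form $r\mapsto r+\text{const}$ for $r>0$. This gauge is concave, whereas the range-extending gauges $\mathrm{lift}_t$, $t<1$, are convex.

For binary trees and fixed $m,D$, Theorem 4 gives precision $\Omega(n)$, which matches [15]. To see this, take a complete binary tree of depth $h$, extend each leaf by $\lceil D\rceil$ edges, and attach a long handle. Then $N=2^h$ and $K=O_D(h)$, so a large constant $h$ makes the last factor in Theorem 4 positive.

The same argument shows how little room the disk leaves for tuning $t$.

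**Corollary 6.** *Let $n$ be large and $2\le D\le n^{1/6}$. Some $n$-node tree embeds in the t-self of the disk with distortion at most $D$ only if $|1-t|=O(D^3/n)$.*

(Proof in Appendix, Section II.6.)

## 6 The t-self in logarithmic dimension

The restriction $m\le c_D\log n$ in Theorem 5 cannot be removed. In a sufficiently large logarithmic dimension, the t-self provides the cheap encoding it was designed for, provided that $t$ is small enough.

**Theorem 7.**

1. *Fix $t<1/2$. Every $n$-node tree embeds in the t-self of $\mathbb B^m$ with $m=O(\log n)$, precision $O_t(\log n)$ and distortion $O_t(1)$. For $0<t<1/2$ the distortion is $O((1-2t)^{-1/2})$. For $t\le0$ and $0<\varepsilon\le1$, distortion $1+\varepsilon$ is achievable with $m=O_t(\varepsilon^{-2}\log n)$ and precision $O_t(\log(n/\varepsilon))$.*
2. *For each $D\ge1$ there is $c>0$ such that, for every large $n$, some $n$-node tree of maximum degree 3 has the following property. If it embeds with distortion at most $D$ in the t-self of $\mathbb B^m$, for any $t\ge1/2$ and any $m$, then the precision is at least $cn$ and $|1-t|\le(\log n)/(cn)$.*

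(Proof in Appendix, Section II.7.) The points in part 1 are at mutual hyperbolic distance at least 1. Rounding their coordinates to $O_t(\log(n/\varepsilon))$ digits therefore changes the distortion by a factor $1+o(1)$.

Part 2 rules out every fixed $t\ge1/2$ other than $t=1$, where Sarkar's embedding applies. This gives a complete classification.

**Corollary 8.** *With dimension and precision unrestricted, all finite trees embed in the t-self with uniformly bounded distortion if and only if $t\in(-\infty,1/2)\cup\{1\}$.*

## 7 Discussion and conclusion

A finite hyperbolic constant and a large encodable range do not suffice to represent trees. In the disk, any fixed amount of tempering removes the worst-case advantage over Euclidean geometry, and at constant distortion no gauge improves the order of Sarkar's precision. In logarithmic dimension, tempering with $t<1/2$ improves it exponentially.

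These results concern all pairwise distances. They do not affect the use of the t-self in [14] to display confidences, which constrains only distances to the origin. The lower bounds on precision are bounds on the radius of the embedding, and we make no claim about other number formats. We leave open the optimal precision in the disk for $D>n^{1/6}$, and the shape of the transition between dimensions $c\log n$ and $C\log n$.

---

# Appendix

Section I lists the published results that we use, and Section II contains the proofs. Auxiliary lemmas are labelled by letters. When $f$ is understood, we write $d(u,v)$ and $S(u,v)$ for the distance and chord between $f(u)$ and $f(v)$.

## I Results used without proof

Besides standard formulas of hyperbolic geometry [9], we use the following.

- **(F1)** [16; 15, Proposition 3.1] For every $m\ge2$, a tree of diameter $\ell$ and maximum degree $\Delta$ embeds in $\mathbb B^m$ with distortion at most 2 under the identity gauge, and with precision $O(\ell(1+(\log\Delta)/m))$.
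- **(F2)** [3] Every $n$-node tree with unit edges embeds in the Euclidean plane with distortion $O(\sqrt n)$.
- **(F3)** [4] Every Euclidean embedding of the complete binary tree of depth $h$, in any dimension, has distortion $\Omega(\sqrt{\log h})$.
- **(F4)** [17] A finite Euclidean metric raised to a power in $(0,1]$ is again Euclidean.
- **(F5)** [8] For $0<\eta\le1$, any $n$ Euclidean points embed in dimension $O(\eta^{-2}\log n)$ with distortion $1+\eta$.

## II Supplementary material on proofs

### II.1 Proof of Theorem 1

Move $x_0$ to the origin by an isometry and put $w_i=w(x_i)$, so that $w_i\le w_0=1$. Apply (3) to $\|x_i-x_j\|\le\sum_{l=i}^{j-1}\|x_l-x_{l+1}\|$. For $K\le j-i\le2K$, the hypotheses give

$$Q\,w_iw_j\le\max_{i\le l<j}w_lw_{l+1}.\tag{6}$$

Call a pair $i<j$ an *arch*, of length $j-i$, if $w_l\le\min\{w_i,w_j\}$ for all $i<l<j$. On an arch, $w_l\le w_i$ and $w_{l+1}\le w_j$ for $i\le l<j$. By (6), no arch has length in $[K,2K]$.

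An arch longer than $2K$ splits, at an interior index maximizing $w_l$, into two shorter arches. One of them has length at least $K$. So there is no shortest arch of length at least $K$, and therefore *every arch has length less than $K$*.

Call $i$ a *record* if $w_i\ge w_l$ for all $l\ge i$. Both $0$ and $\ell$ are records. Let $i<j$ be consecutive records. A maximizer of $w_l$ over $l>i$ is a record, hence is at least $j$, and so $w_j$ equals this maximum. Thus $(i,j)$ is an arch, and $j-i<K$.

It follows that for every record $i\le\ell-2K$ there is a record $j\in[i+K,i+2K]$. The right side of (6) is at most $w_i^2$, so

$$w_j\le w_i/Q .$$

When $i=0$, formula (3) also gives $w_j=\|x_j\|/S(x_0,x_j)\le1/(QA)$. Starting from $0$, we can make $\lfloor\ell/(2K)\rfloor$ such jumps, and $w_\ell$ is at most the value at the last record reached. Since $1/w_\ell=\cosh(d(x_0,x_\ell)/2)$, the theorem follows. ∎

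### II.2 Proof of Lemma 2

Let $x,y$ be two of the points at the largest distance $b$, and move their midpoint to the origin. Any of the points, say $x'$ at distance $r$ from the origin, satisfies

$$2\cosh r\,\cosh(b/2)=\cosh d(x',x)+\cosh d(x',y)\le2\cosh b .$$

With $\beta_0=\sinh(b/2)\le\beta$, this gives $\sinh^2r\le(3\beta_0^2+4\beta_0^4)/(1+\beta_0^2)\le4\beta^2$.

Represent points by their spatial coordinates $z\in\mathbb R^m$ on the hyperboloid. Then $\|z\|=\sinh r\le2\beta$ and

$$4S^2=\|z-z'\|^2-\Big(\sqrt{1+\|z\|^2}-\sqrt{1+\|z'\|^2}\Big)^2.\tag{7}$$

The vectors $z$ are thus $2\alpha$-separated. Comparing Euclidean volumes gives $N\le(1+2\beta/\alpha)^m\le(3\beta/\alpha)^m$.

For the second bound, suppose first that $\alpha\le1$. Define $\rho$ and $R$ by $\sinh\rho=\alpha$ and $\sinh R=2\beta$. The open hyperbolic balls of radius $\rho$ around the points are disjoint and lie in a ball of radius $R+\rho$. Volume is proportional to $V(r)=\int_0^r\sinh^{m-1}$, and

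$$V(\rho)\ge\frac{\alpha^m}{\sqrt2\,m},\qquad V(R+\rho)\le\frac{\sinh^{m-1}(R+\rho)}{m-1}.$$

Also $\sinh(R+\rho)\le2\sqrt2\beta+\alpha(1+2\beta)\le6\beta$. Hence $N\le3(6\beta)^{m-1}/\alpha^m$.

If $\alpha>1$, replace each $z$ by $z/\alpha$. The quantity $|\sqrt{s+\|z\|^2}-\sqrt{s+\|z'\|^2}|$ is nonincreasing in $s$, so by (7) chords shrink by a factor at most $\alpha$. The volume count now applies with $(1,\beta/\alpha)$ in place of $(\alpha,\beta)$. ∎

### II.3 Proof of Theorem 3

Let $p=\max\{0,2(1-t)\}$. Put $\psi(s)=s$ for $s\le1$ and $\psi(s)=s^p$ for $s\ge1$. Since $t\neq 1$, the continuous positive function $\mathrm{lift}_t(r)/\psi(\sinh(r/2))$ has finite positive limits at $0$ and $\infty$. After multiplying $D$ by a constant depending on $t$, we may therefore assume

$$\lambda d_T\le\psi(S)\le D\lambda d_T .$$

We may also assume that $N=\lfloor(n-1)/2\rfloor$ is large. Let $\alpha$ and $\beta$ be the smallest and largest chords among the $N$ leaves adjacent to the centre. Then $2\lambda\le\psi(\alpha)\le\psi(\beta)\le2D\lambda$.

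*Case 1: $\beta\le1$.* Lemma 2 gives $D\ge\beta/\alpha\ge N^{1/m}/3$.

*Case 2: $\beta>1$ and $p\ge1-1/m$.* If $\alpha\ge1$, then $D\ge(\beta/\alpha)^{1-1/m}$. If $\alpha<1$, then $D\ge\beta^{1-1/m}/\alpha$. Either way, Lemma 2 gives

$$D^m\ge\frac{(\beta/\alpha)^{m-1}}{\min\{1,\alpha\}}\ge\frac N{6^m}.$$

*Case 3: $\beta>1$ and $p=0$.* The leaves give $2D\lambda\ge1$, and the handle gives $\lambda N\le1$. So $D\ge N/2$.

*Case 4: $\beta>1$ and $0<p<1-1/m$.* Here $2D\lambda>1$. Set

$$A=(2D\lambda)^{1/p}>1,\qquad K=\big\lceil(4D)^{1/(1-p)}\big\rceil .$$

Every edge has chord at most $A$. For two nodes at distance $j\ge K$ we have $\lambda j>1$ and $j^{1-p}\ge4D$. Their chord is therefore at least

$$(\lambda j)^{1/p}=A\big(j/(2D)\big)^{1/p}\ge2Aj .$$

Let $x_0,\dots,x_N$ be the images of consecutive nodes of the handle. The upper distortion bound gives $S(x_0,x_N)\le AN^{1/p}$. If $N\ge2K$, Theorem 1 with $Q=2$ yields

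$$A\,2^{\lfloor N/(2K)\rfloor}\le1+S(x_0,x_N)\le2AN^{1/p}.$$

So $K=\Omega_t(N/\log N)$, which also holds if $N<2K$. Hence $D=\Omega_t((N/\log N)^{1-p})$. Since $1-p>1/m$, this completes the lower bound.

For the upper bound in the disk, shrink the embedding of (F2) towards the origin, and use $\mathrm{lift}_t(d(\eta x,\eta y))/(2\eta)\to\|x-y\|$ as $\eta\to0$. ∎

### II.4 Proof of Theorem 4

Since the gauge is nondecreasing, (1) implies

$$d_T(u,v)>D\,d_T(u',v')\quad\Longrightarrow\quad S(u,v)>S(u',v').\tag{8}$$

Let $A>0$ be the largest chord of an edge of $T$. Let $\alpha$ and $\beta$ be the smallest and largest chords among the $N$ given nodes. By (8), $\alpha>A$, so Lemma 2 gives $\beta\ge AN^{1/m}/3$.

Consider two nodes of the path at distance $j\in[K,2K]$. Since $j>DW$, their chord exceeds $\beta$ by (8). It is therefore at least $QAj$, where $Q=N^{1/m}/(6K)$.

If $Q\le1$ or $\ell<2K$, the claim is trivial. Otherwise apply Theorem 1 and use $\cosh r\le e^r$. ∎

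### II.5 Proof of Theorem 5

**Lower bounds.** Let $q=\lfloor D/2\rfloor+1\le D$. Attach to a centre $N=\lfloor n/(2q)\rfloor\ge n/(4D)$ paths of $q$ edges each, and a handle containing the remaining nodes. The handle has $\ell\ge n/2-1$ edges. The tips of the short paths are at mutual distance $W=2q\in(D,2D]$, so $K\le3D^2$ in Theorem 4.

For $m=2$ and $D\le n^{1/6}$,

$$\tfrac12\log N-\log(6K)\ge\tfrac12\log n-\tfrac52\log D-\log36\ge\tfrac1{12}\log n-\log36.\tag{9}$$

For fixed $D$ and $m\le c_D\log n$ with $c_D$ small enough, we have $\log(6K)\le(\log N)/(2m)$. In both cases, Theorem 4 and (2) give the stated lower bound.

**Upper bounds.** Fact (F1) proves part 2, and part 1 for $D<48$. Now let $48\le D\le n^{1/6}$, and put

$$E=\lfloor D/48\rfloor,\qquad L=\log n,\qquad\delta=L/E^2\ge n^{-1/3}.$$

*Step 1: edge weights.* Root $T$, and write $u^-$ for the parent of $u$. A node is *heavy* if its subtree has at least $n/E$ nodes. A *fork* is a node with at least two heavy children. The heavy nodes form a rooted tree with at most $E$ leaves, so there are fewer than $E$ forks.

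The edge $u^-u$ is *heavy* if $u$ is heavy. It is *slow* if it is heavy and none of the $20E$ nearest proper ancestors of $u$ is a fork. All other edges are *fast*. Give slow edges weight $\delta$ and fast edges weight $E\delta=L/E$. Let $g(u)$ be the weighted depth of $u$.

A path from the root has at most $n$ slow edges, at most $n/E$ non-heavy edges, and at most $20E^2$ fast heavy edges. Since $E^3\le n$,

$$g(u)\le2nL/E^2+20EL\le22\,nL/E^2.$$

*Step 2: the embedding.* In the half-plane, let $f(u)=(z_u,y_u)$, where $y_u=e^{-g(u)}$, $z_{\rm root}=0$, and

$$z_u=z_{u^-}+\mathbf 1[u\text{ heavy}]\,(y_{u^-}-y_u)+\xi_u\,y_{u^-},\qquad \xi_u\in[0,n^{-3}].$$

We choose the $\xi_u$ so that all distinct $u,v$, with lowest common ancestor $o$, satisfy

$$|z_u-z_v|\ge n^{-5}y_o.\tag{10}$$

To see that this is possible, draw them independently and uniformly. Some child $o'$ of $o$ lies on the path from $u$ to $v$, and $z_u-z_v$ is affine in $\xi_{o'}$ with slope $\pm y_o$. So (10) fails with probability at most $2n^{-2}$, and there are fewer than $n^2/2$ pairs. In particular, $f$ is injective.

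*Step 3: upper bounds on distances.* The endpoints of an edge of weight $\omega$ are joined by two segments. The first is horizontal, of hyperbolic length at most $n^{-3}$. The second is vertical or inclined at $45^\circ$, of hyperbolic length at most $\sqrt2\,\omega$. The total is at most $2\omega$. Hence

$$d(u,v)\le2E\delta\,d_T(u,v),\tag{11}$$

and every node is within $44nL/E^2$ of the root.

*Step 4: lower bounds on distances.* We claim that

$$d_T(u,v)\ge40E\quad\Longrightarrow\quad d(u,v)\ge\delta\,d_T(u,v)/4.\tag{12}$$

Let $H=g(u)+g(v)-2g(o)\ge\delta\,d_T(u,v)$ be the weight of the path from $u$ to $v$. By (4),

$$e^{d(u,v)/2}\ge2S(u,v)\ge e^{H/2}\,|z_u-z_v|/y_o.\tag{13}$$

If $H\ge20L$, then (10) gives $d(u,v)\ge H-10L\ge H/2$, as required.

If $H<20L$, the path has fewer than $20E$ fast edges, so at least half of its edges are slow. Then $o$ is not a fork, because every slow edge below a fork is separated from it by at least $20E$ fast edges. The heavy edges of the path therefore form an initial segment of just one of its two branches, say the branch towards $u$. Their total weight $H'$ satisfies $\delta\,d_T(u,v)/2\le H'\le H$. Telescoping gives

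$$(z_u-z_v)/y_o\ge1-e^{-H'}-n^{-2}\ge\tfrac12(1-e^{-H'}),$$

where the last step uses $H'\ge n^{-1/3}$. By (13), $2S(u,v)\ge\sinh(H'/2)\ge2\sinh(H'/4)$. So $d(u,v)\ge H'/2$, which proves (12).

*Step 5: the gauge.* Let $\varphi(0)=0$ and $\varphi(r)=40E+4r/\delta$ for $r>0$. By (11) and (12), distinct nodes satisfy

$$d_T\le\varphi(d)\le40E+8E\,d_T\le D\,d_T .$$

Move the root to the origin of the disk. By (2), the precision is $O(n\log n/D^2)$. ∎

### II.6 Proof of Corollary 6

**Lemma A.** *Let $f$ have distortion at most $D$ in the t-self, and let $a$ be the largest hyperbolic length of an edge. Suppose that the endpoints of a path with $\ell\ge2D$ edges are at hyperbolic distance $b\ge a+\gamma\ell$, where $\gamma>0$. Then*

$$|1-t|\le\frac{\max\{\log(D\ell),\,2D\}}{\gamma\ell}.$$

*Proof.* Let $s=|1-t|$. By (1), $\ell/D\le\mathrm{lift}_t(b)/\mathrm{lift}_t(a)\le D\ell$.

If $t<1$, this ratio equals $(e^{sb}-1)/(e^{sa}-1)\ge e^{s(b-a)}$. So $s\gamma\ell\le\log(D\ell)$.

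If $t>1$, the ratio is at most $1/(1-e^{-sa})$. The triangle inequality gives $a\ge b/\ell\ge\gamma$. Hence $1-e^{-s\gamma}\le D/\ell\le1/2$, and so $s\gamma\le2D/\ell$. ∎

Take the tree from the lower bound in Section II.5. As in Section II.4, Theorem 1 applies to its handle, with $A$ the largest chord of an edge. By (5) and (9), the hypothesis of Lemma A holds with $\gamma=\Omega(\log n/D^2)$. This gives $|1-t|=O(D^3/n)$. ∎

### II.7 Proof of Theorem 7

We first need a snowflake embedding of trees. This is a case of the multiscale method of [2, 11], and we include a short proof.

**Lemma B.** *For every finite tree and $0<\theta<1$, the metric $d_T^\theta$ embeds in Euclidean space with distortion at most $M=\sqrt{24/(1-\theta)}$. For $\theta\le1/2$, one can take $M=1$.*

*Proof.* Root the tree. Mapping each node to the indicator vector of the edges on its root path realizes $d_T^{1/2}$ exactly. So (F4) settles $\theta\le1/2$.

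In general, view edges as unit segments. For $r>0$ and $\sigma$ uniform in $[0,r)$, delete all points whose depth lies in $\sigma+r\mathbb Z$. Assign orthonormal vectors to the remaining components. Let $G_{r,\sigma}(u)$ be the vector of the component of $u$, multiplied by the distance from the depth of $u$ to $\sigma+r\mathbb Z$. Deleted nodes are sent to 0.

Write $x=d_T(u,v)$. A path between different components passes through a deleted point, so $G_{r,\sigma}$ is 1-Lipschitz. Its norm is at most $r/2$. Thus

$$\|G_{r,\sigma}(u)-G_{r,\sigma}(v)\|\le\min\{x,r\}.$$

If $x\ge2r$, then $u$ and $v$ share no component. Each multiplier is uniform in $[0,r/2]$, so the expected squared distance is $r^2/6$. Consequently

$$\kappa(u,v)=\int_0^\infty\mathbb E_\sigma\|G_{r,\sigma}(u)-G_{r,\sigma}(v)\|^2\,r^{2\theta-3}\,\mathrm dr$$

lies between $x^{2\theta}/(48\theta)$ and $x^{2\theta}/(2\theta(1-\theta))$. Squared Euclidean distances on a finite set form a closed convex cone, so $\sqrt\kappa$ is Euclidean. ∎

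**Part 1.** Let $p=2(1-t)>1$ and $\theta=1/p$. By Lemma B and (F5), there is a map $F$ into $\mathbb R^{m-1}$, with $m=O(\eta^{-2}\log n)$, such that

$$d_T(u,v)^\theta\le\|F(u)-F(v)\|\le(1+\eta)M\,d_T(u,v)^\theta .$$

For $\Lambda\ge2$, place the tree on a horosphere by setting $f(u)=(\Lambda F(u),1)$. By (4), distinct nodes satisfy $e^{d/2}\ge2S=\Lambda\|F(u)-F(v)\|\ge\Lambda$. Therefore

$$\frac{(1-t)\,\mathrm{lift}_t(d)}{(2S)^p}=\frac{1-e^{-pd/2}}{(1-e^{-d})^p}\in\big[\,1-\Lambda^{-1},\ (1-\Lambda^{-2})^{-p}\,\big].$$

The distortion is thus at most

$$\frac{\big((1+\eta)M\big)^p}{(1-\Lambda^{-1})(1-\Lambda^{-2})^{p}},$$

and the diameter is at most $2\log(1+2\Lambda Mn)$. Moving one node to the origin of the ball and using (2) bounds the precision.

Taking $\eta=1$ and $\Lambda=2$ gives the first claim. For $0<t<1/2$, put $x=1-2t$. Then $1-\theta\ge x/2$, so $M^p\le(48/x)^{(1+x)/2}=O(x^{-1/2})$. For $t\le0$ we have $M=1$, and we take $\eta$ and $1/\Lambda$ to be small multiples of $\varepsilon/p$.

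**Part 2.** *The tree.* Let $q=\lceil D\rceil$ and $B=8D^2$. By (F3), choose $h=h(D)$ so that the complete binary tree of depth $h$ has no Euclidean embedding of distortion at most $4B^3$. Let $U$ be its node set. Subdivide each edge into $q$ edges, and attach at the root a handle with $\ell=n-O_D(1)$ edges, making $n$ nodes in all. Let $u_*$ be the handle node at distance $hq$ from the root. Distinct nodes of $U\cup\{u_*\}$ are at distance between $q$ and $2hq$.

*Comparing scales.* Let $t\ge1/2$. The ratio of derivatives $\mathrm{lift}_t'(r)/\mathrm{lift}_{1/2}'(r)=e^{(1/2-t)r}$ is nonincreasing, and both functions vanish at 0. So $\mathrm{lift}_t/\mathrm{lift}_{1/2}$ is nonincreasing. Moreover, $\mathrm{lift}_{1/2}(r)=2(e^{r/2}-1)$ lies between $2\sinh(r/2)$ and $4\sinh(r/2)$. It follows that

$$\frac{\mathrm{lift}_t(r)}{\mathrm{lift}_t(r')}\le2\,\frac{\sinh(r/2)}{\sinh(r'/2)}\qquad\text{for } r\ge r'>0 .$$

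Let $f$ have distortion at most $D$, and put $\mu(u,v)=S(u,v)/d_T(u,v)$. If $d_T(u,v)\ge D\,d_T(u',v')>0$, then (1) gives $d(u,v)\ge d(u',v')$. The last display and (1) then give

$$\mu(u,v)\ge\mu(u',v')/(2D).\tag{14}$$

Let $A$ be the largest chord of an edge. By (14), $\mu\ge A/(2D)$ on all pairs in $U\cup\{u_*\}$.

*Some pair in $U\cup\{u_*\}$ has $\mu\ge4DA$.* Suppose not. Then $\mu$ varies by a factor at most $B$ over these pairs. Move $f(u_*)$ to the origin, and define $G(u)=f(u)/\|f(u)\|^2$ for $u\in U$. By (3),

$$\|G(u)-G(v)\|=\frac{\|f(u)-f(v)\|}{\|f(u)\|\,\|f(v)\|}=\frac{S(u,v)}{S(u,u_*)\,S(v,u_*)} .$$

Since $hq\le d_T(u,u_*)\le2hq$, the chords $S(u,u_*)$ vary by a factor at most $2B$. So $G$ is a Euclidean embedding of $U$ with distortion at most $4B^3$. This contradicts the choice of $h$.

*Escape.* Let $K=2hq^2$. Comparing with the pair just found, (14) shows that all pairs at tree distance at least $K$ have $\mu\ge2A$. Theorem 1 therefore applies to the handle with $Q=2$. By (5), for large $n$ its endpoints are at hyperbolic distance at least $a+\ell/(2K)$, where $a$ is the largest hyperbolic length of an edge.

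Now (2) gives precision $\Omega_D(n)$, and Lemma A with $\gamma=1/(2K)$ gives $|1-t|=O_D((\log n)/n)$. None of these constants depends on $t$ or $m$. ∎
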